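# The worst-case cost of the nonlinear inexact Uzawa–PCG algorithm for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Hu and Zou proposed to accelerate the nonlinear inexact Uzawa method by $k$ preconditioned conjugate gradient steps on the Schur complement. Every inner solve is performed by a nonlinear map of relative accuracy $\delta$ in the energy norm. We determine how much acceleration can be guaranteed. Let $\delta\le 1/4$, and let $\kappa$ bound the condition number of the preconditioned Schur complement. For the best fixed $k$, the number of inner solves per digit, in the worst case over all such systems and maps, is of exact order $\sqrt\kappa+\kappa\sqrt\delta$. The lower bound comes from inner solvers whose errors force the conjugate gradient recurrence to restart. With the Fletcher–Reeves coefficient in place of explicit conjugation, the cost is $O(\sqrt\kappa+\kappa\delta)$.

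*Mathematics Subject Classification:* 65F10, 65Y20

## 1 Introduction

We consider the saddle-point system

$$
\begin{pmatrix}A&B\\ B^t&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\tag{1.1}
$$

with $A\in R^{n\times n}$ symmetric positive definite (SPD) and $B\in R^{n\times m}$ of full column rank. Let $\hat C$ be an SPD preconditioner for the Schur complement $C=B^tA^{-1}B$. In the nonlinear inexact Uzawa methods of [1, 9], the action of $A^{-1}$ is replaced by a map $\Psi:R^n\to R^n$ satisfying

$$
\|\Psi(\phi)-A^{-1}\phi\|_A\le\delta\,\|A^{-1}\phi\|_A,\qquad \phi\in R^n.\tag{1.2}
$$

For $\delta\le1/4$ and $\operatorname{cond}(\hat C^{-1}C)\le\kappa$, the Uzawa–steepest descent algorithm of Hu and Zou [9] needs $O(\kappa)$ evaluations of $\Psi$ per digit. For problems with a poor preconditioner $\hat C$, they proposed the following combination with the preconditioned conjugate gradient (PCG) method [9, Algorithm 4.1].

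**Algorithm 1.1** *(Uzawa–PCG).* Fix $k\ge1$ and a damping factor $\omega$. Starting from $(x_0,y_0)$, repeat for $i=0,1,\dots$:

*Step 1.* Set $f_i=f-Ax_i-By_i$ and $x_{i+1}=x_i+\Psi(f_i)$.

*Step 2.* Set $g_i=B^tx_{i+1}-g$, $z_0=0$, $r_0=g_i$ and $p_0=\hat C^{-1}r_0$. For $j=1,\dots,k$ compute

$$
\tilde p_j=B^t\Psi(Bp_{j-1}),\quad \tau_j=\frac{(r_{j-1},p_{j-1})}{(\tilde p_j,p_{j-1})},\quad z_j=z_{j-1}+\tau_jp_{j-1},\quad r_j=r_{j-1}-\tau_j\tilde p_j,
$$

$$
p_j=\hat C^{-1}r_j+\beta_jp_{j-1},\qquad \beta_j=-\frac{(\hat C^{-1}r_j,\tilde p_j)}{(\tilde p_j,p_{j-1})},\tag{1.3}
$$

stopping early if a residual vanishes. Call the last iterate $\Phi_k(g_i)$.

*Step 3.* Set $y_{i+1}=y_i+\omega\,\Phi_k(g_i)$.

Throughout we assume $0\le\delta\le1/4$ and $1/3\le\omega\le1/2$. This covers the choices $\omega=(1-\delta)/2$ and $\omega=1/2$ of [9].

The convergence theorem for this algorithm in [9] takes as a hypothesis that Step 2 reduces the error in a certain norm. The hypothesis is verified there only when $\Psi$ is a fixed SPD matrix [9, Proposition 4.1]. In that case $k\approx\sqrt\kappa$ gives a cost of $O(\sqrt\kappa)$ per digit. The later algorithm of [10] avoids the difficulty by applying PCG to a fixed approximate Schur complement.

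Three other lines of work bear on the nonlinear case. Inexact Krylov theory [4, 16] bounds the gap between true and recursive residuals. In particular, [4] uses the error norm that corresponds to (1.2), but assumes that the recursive residual becomes small. Finite precision analyses [6, 7, 13] do give rates. They enlarge the spectrum by an amount that must stay below the smallest eigenvalue, and they provide sufficient conditions only. Finally, explicit conjugation as in (1.3) is the recommended choice when the *preconditioner* varies [3, 14]. Knyazev and Lashuk [11] showed that preconditioners varying freely under a condition number bound can nevertheless force $\beta_j=0$ at every step. We borrow their idea of forcing restarts. Here, however, the preconditioner is fixed and the perturbation may be arbitrarily small.

Our aim is to find how much of the acceleration survives under (1.2) alone. We show that the cost with the best $k$ is of order $\sqrt\kappa+\kappa\sqrt\delta$. Thus, for fixed $\delta>0$, no choice of $k$ improves on the order $\kappa$ of steepest descent in the worst case. The order $\sqrt\kappa$ is guaranteed exactly when $\delta=O(1/\kappa)$. We also show that the Fletcher–Reeves coefficient

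$$
\beta_j=\frac{(\hat C^{-1}r_j,r_j)}{(\hat C^{-1}r_{j-1},r_{j-1})}\tag{1.4}
$$

attains the order $\sqrt\kappa$ already for $\delta=O(1/\sqrt\kappa)$.

Sect. 2 states the main result. The upper bounds are proved in Sect. 3, and the examples are constructed in Sect. 4.

## 2 The worst-case cost of the algorithm

Following [9], we measure the error through the residual $f_i$:

$$
|||E_i|||^2=\|y-y_i\|_C^2+\tfrac13\|f_i\|_{A^{-1}}^2 .
$$

This is a norm of $(x-x_i,y-y_i)$. Let $\rho(k,\delta,\kappa)$ be the supremum of $\limsup_i|||E_i|||^{1/i}$ over all systems with $\operatorname{cond}(\hat C^{-1}C)\le\kappa$, all maps satisfying (1.2), and all initial guesses. An outer iteration is charged $k+1$ evaluations of $\Psi$, so the cost per digit is proportional to

$$
W(k,\delta,\kappa)=\frac{k+1}{\ln(1/\rho(k,\delta,\kappa))},
$$

with $W=\infty$ if $\rho\ge1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve absolute constants only, and $1/0=\infty$.

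**Theorem 2.1** *For $0\le\delta\le1/4$, $1/3\le\omega\le1/2$ and $\kappa\ge1$, Algorithm 1.1 satisfies*

$$
\inf_{k\ge1}W(k,\delta,\kappa)\asymp\sqrt\kappa+\kappa\sqrt\delta .
$$

*This order is attained by $k=\max\{1,\lfloor\frac12\min(\sqrt\kappa,\delta^{-1/2})\rfloor\}$.*

*Proof.* The stated $k$ satisfies $(k+1)\delta\le1/2$ and $k^2\le\min(\kappa,1/\delta)$. Theorem 3.1 below therefore gives $W\lesssim\kappa/k\asymp\sqrt\kappa+\kappa\sqrt\delta$.

Conversely, take any $k$ with $\rho<1$. By Theorem 4.1 we have $\rho\ge1/2$, and

$$
\ln(1/\rho)\le2(1-\rho)\lesssim\min\{1,\ k^2/\kappa,\ k/(\kappa\sqrt\delta)\}.
$$

Hence $W\gtrsim\max\{k,\kappa/k,\kappa\sqrt\delta\}\ge\max\{\sqrt\kappa,\kappa\sqrt\delta\}$. □

In the remaining proofs we use the variables $A^{1/2}x$ and $C^{1/2}y$. The algorithm, (1.2) and the condition number are invariant under this change. So we may assume

$$
A=I,\qquad B^tB=I,\qquad M:=\hat C^{-1},\qquad \operatorname{cond}(M)\le\kappa .
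$$

Write $|\cdot|$ for the Euclidean norm, $w_i=y-y_i$ and $\varepsilon_i=f_i-\Psi(f_i)$. Then $|\varepsilon_i|\le\delta|f_i|$ and $x-x_{i+1}=\varepsilon_i-Bw_i$, whence

$$
g_i=w_i-B^t\varepsilon_i,\qquad w_{i+1}=w_i-\omega\Phi_k(g_i),\qquad f_{i+1}=\varepsilon_i-\omega B\Phi_k(g_i).\tag{2.1}
$$

In Step 2, condition (1.2) gives

$$
|\tilde p_j-p_{j-1}|\le\delta|p_{j-1}|.\tag{2.2}
$$

## 3 Upper bound: convergence with a general nonlinear inner solver

This section removes the hypothesis on Step 2 when $(k+1)\delta\le1/2$.

**Theorem 3.1** *Assume (1.2) and $(k+1)\delta\le1/2$. Then Algorithm 1.1 satisfies*

$$
|||E_{i+1}|||^2\le\Big(1-\frac\mu{14}\Big)|||E_i|||^2,\qquad \mu=\min\Big\{\frac1{100},\ \frac{k^2}{729\kappa},\ \frac1{3320\,\delta\kappa}\Big\}.
$$

*If $\beta_j$ is given by (1.4) instead, the same estimate holds with*

$$
\mu=\min\Big\{\frac1{100},\ \frac{\lceil k/8\rceil^2}{729\kappa}\Big\}.
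$$

*Remark 3.1* With (1.4), the choice $k=\max\{1,\lfloor\frac14\min(\sqrt\kappa,1/\delta)\rfloor\}$ gives the cost $O(\sqrt\kappa+\kappa\delta)$. At $\delta=\kappa^{-1/2}$ this is $O(\kappa^{1/2})$, whereas Algorithm 1.1 has worst-case cost $\gtrsim\kappa^{3/4}$ for every $k$. The preference between the two coefficients is here opposite to the usual one for variable preconditioners.

For one run of Step 2, put $s_j=\tau_jp_{j-1}$, $z=\sum_js_j$ and $D=\sum_j|s_j|^2$. The theorem rests on the following lemma.

**Lemma 3.1** *Under the assumptions of Theorem 3.1, for either coefficient and the corresponding $\mu$,*

(i) $2(r_0,z)\ge|z|^2+D/2$;

(ii) $D\ge\mu|r_0|^2$.

*Proof of Theorem 3.1.* Let $z=\Phi_k(g_i)$. By (2.1),

$$
|||E_{i+1}|||^2=|w_i|^2+\tfrac13|\varepsilon_i|^2-2\omega(g_i,z)-\tfrac83\omega(Bz,\varepsilon_i)+\tfrac43\omega^2|z|^2 .
$$

Lemma 3.1 and $1/3\le\omega\le1/2$ give $2\omega(g_i,z)\ge2\omega^2|z|^2+\mu|g_i|^2/6$. Moreover,

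$$
\tfrac83\omega|z||\varepsilon_i|-\tfrac23\omega^2|z|^2\le\tfrac83|\varepsilon_i|^2.
$$

Since $|\varepsilon_i|\le|f_i|/4$, we obtain

$$
|||E_{i+1}|||^2\le|w_i|^2+\tfrac3{16}|f_i|^2-\tfrac\mu6|g_i|^2\le|||E_i|||^2-\tfrac\mu7\big(|f_i|^2+|g_i|^2\big).
$$

Finally, $w_i=g_i+B^t\varepsilon_i$ implies $|||E_i|||^2\le2(|f_i|^2+|g_i|^2)$. □

The proof of the lemma uses only relations between consecutive steps, in the spirit of Paige [15] and Strakoš and Tichý [17]. The unperturbed identities go back to [8].

*Proof of Lemma 3.1.* We use $\Psi$ only through (2.2), so we may rescale to $|r_0|=1$ and $\|M\|=1$. Set

$$
t_j=r_{j-1}-r_j=s_j+e_j,\quad d_j=(s_j,t_j),\quad \gamma_j=(Mr_j,r_j),\quad c_j=(Mr_j,r_{j-1}).
$$

The definition of $\tau_j$ gives $(r_j,p_{j-1})=0$, and hence $(p_j,r_j)=\gamma_j$. In particular, the recurrence is well defined until a residual vanishes, and $d_j=\tau_j\gamma_{j-1}>0$. By (2.2),

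$$
|e_j|\le\delta|s_j|,\qquad |t_j|\le\tfrac54|s_j|,\qquad \tfrac34|s_j|^2\le d_j\le\tfrac54|s_j|^2 .
$$

(i) Since $r_0-z_j=r_j+\sum_{l\le j}e_l$, we have

$$
|r_0-z_{j-1}|^2-|r_0-z_j|^2=|s_j|^2+2\sum_{l\le j}(e_l,s_j).
$$

Sum over $j$ and use $2\sum_{l\le j}|s_l||s_j|=(\sum_j|s_j|)^2+D\le(k+1)D$. The result is $2(r_0,z)-|z|^2\ge(1-(k+1)\delta)D\ge D/2$.

(ii) Let $\ell=k$ for (1.3), and $\ell=\lceil k/8\rceil$ for (1.4). We may assume $D<1/100$, and for (1.3) also $D<1/(3320\delta\kappa)$. We must show that $D\ge\ell^2/(729\kappa)$.

*Size of the residuals.* Let $Q_j^2=|r_j|^2+\sum_{l\le j}|s_l|^2$. The identity $|r_{j-1}-e_j|^2=|r_j|^2+|s_j|^2$ implies $|Q_j-Q_{j-1}|\le|e_j|$. Also

$$
\sum_j|e_j|\le\delta\sqrt{kD}\le\tfrac1{20}.
$$

Hence there is no early stop, and

$$
\tfrac12\le|r_j|^2\le2,\qquad\gamma_j\ge1/(2\kappa).\tag{3.1}
$$

*Local estimates.* Put $q_j=p_{j-1}/\gamma_{j-1}=s_j/d_j$ and $b_j=\beta_j\gamma_{j-1}/\gamma_j$, with $q_0=0$ and $b_0=1$. Then

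$$
q_{j+1}=Mr_j/\gamma_j+b_jq_j.\tag{3.2}
$$

Taking the inner product with $r_{j+1}$ gives $c_1=0$ and, for $j\ge1$,

$$
c_{j+1}=\gamma_jb_j\,(s_j,t_{j+1})/d_j.\tag{3.3}
$$

We also have

$$
|(s_j,t_{j+1})-(t_j,s_{j+1})|\le2\delta|s_j||s_{j+1}|,\tag{3.4}
$$

$$
\gamma_{j-1}+\gamma_j-2c_j=(Mt_j,t_j)\le\tfrac{25}{16}|s_j|^2.\tag{3.5}
$$

We claim that

$$
\gamma_{j-1}\le9|s_j|^2,\qquad1\le j\le\ell.\tag{3.6}
$$

For (1.3) we have $(t_j,s_{j+1})=0$ and $\gamma_jb_j=-(Mr_j,t_j)=\gamma_j-c_j$. Thus $|\gamma_jb_j|\le\sqrt{\gamma_j}\,|t_j|$, and (3.3)–(3.4) yield

$$
|c_j|\le\tfrac{10}3\delta\sqrt{\gamma_{j-1}}\,|s_j|.
$$

By (3.5), the ratio $X=\sqrt{\gamma_{j-1}}/|s_j|$ satisfies $X^2\le\frac{25}{16}+\frac53X$, so $X\le3$. This proves (3.6), and also

$$
|1-b_j|=|c_j|/\gamma_j\le10\delta D/\gamma_j.\tag{3.7}
$$

For (1.4) we have $b_j=1$, and (3.2) gives $(t_j,s_{j+1})=d_{j+1}c_j/\gamma_j$. Therefore (3.3)–(3.4) yield

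$$
\Big|\frac{c_{j+1}}{d_{j+1}}-\frac{c_j}{d_j}\Big|\le\frac{8\delta}3\,\frac{\gamma_j}{\sqrt{d_jd_{j+1}}}.
$$

Let $U=\max_{j\le\ell}|c_j|/d_j$. By (3.5), $\gamma_{j-1}+\gamma_j\le(3+2U)d_j$ for $j\le\ell$. Since $\delta(\ell-1)\le1/16$, summation gives $U\le(3+2U)/6$. Thus $U\le3/4$, and (3.6) follows.

*A bound on $\Gamma_j=\sum_{l=0}^{j-1}1/\gamma_l$.* We show that $\Gamma_\ell\le81\kappa$. Otherwise let $J\le\ell$ be the first index with $\Gamma:=\Gamma_J>81\kappa$. By (3.1), $\Gamma\le83\kappa$. Then $\sum_{j<J}|1-b_j|\le1/4$, by (3.7) for (1.3) and trivially for (1.4). So every product of consecutive $b_j$ with $j<J$ lies in $[3/4,4/3]$.

Let $\pi_j=M^{-1}q_j$, $N_j=(\pi_j,q_j)$ and $Y_j=(\pi_j,r_j)$. From (3.2) and $(q_j,r_j)=0$,

$$
N_{j+1}=b_j^2N_j+\frac1{\gamma_j},\qquad
Y_{j+1}=b_jY_j+\frac{|r_j|^2}{\gamma_j}-d_{j+1}N_{j+1}-(\pi_{j+1},e_{j+1}).
$$

The first recurrence gives $N_j\le2\Gamma$, and so $|\pi_j|^2\le2\kappa\Gamma$, for $j\le J$. The second then gives

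$$
Y_J\ge\frac38\Gamma-\frac43\Big(\frac54D\cdot2\Gamma+\frac1{20}\sqrt{2\kappa\Gamma}\Big)\ge\frac\Gamma3-\sqrt{\kappa\Gamma}.
$$

But $Y_J\le|\pi_J||r_J|\le2\sqrt{\kappa\Gamma}$. Hence $\Gamma\le81\kappa$, a contradiction.

The Cauchy–Schwarz inequality and (3.6) now give

$$
\ell^2\le\Gamma_\ell\sum_{j=0}^{\ell-1}\gamma_j\le729\,\kappa D.\qquad\square
$$

## 4 Lower bound: inner solvers that force restarts

The term $1/(\delta\kappa)$ in Theorem 3.1 comes from (3.7), which allows $\beta_j$ to vanish after a sufficiently long step. We now show that this can happen every $O(\delta^{-1/2})$ steps, throughout an infinite run.

**Theorem 4.1** *There is an absolute constant $K_0$ such that, for all $k\ge1$, $0\le\delta\le1/4$, $1/3\le\omega\le1/2$ and $\kappa\ge1$, Algorithm 1.1 satisfies*

$$
\rho(k,\delta,\kappa)\ge\max\Big\{\frac12,\ 1-K_0\,\frac{k\min(k,\delta^{-1/2})}\kappa\Big\}.
$$

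We need some notation and three lemmas. Fix $\sigma>0$. Let $S\subset[0,\infty)$ be a set of $\ell+1\ge2$ *nodes* containing $0$. Call a node even or odd according to the number of smaller nodes. Put

$$
\lambda_\xi=\sigma+\xi,\qquad \nu_0=1,\qquad\nu_\xi=\prod_{\zeta\in S\setminus\{0,\xi\}}\frac{\zeta}{|\zeta-\xi|}\quad(\xi\ne0).
$$

Let $u=\sum_{\xi\in S}u_\xi$, where $Mu_\xi=\lambda_\xi u_\xi$ and $u_\xi\ne0$, and define

$$
R_\xi(u)=\frac{\lambda_\xi|u_\xi|^2}{\sigma\nu_\xi|u_0|^2}.
$$

A *cycle* consists of $\ell$ PCG steps, started with residual $u$ and direction $Mu$.

**Lemma 4.1** *A cycle with exact products adds $u-v$ to the inner iterate, where its final residual $v$ is given by*

$$
v_\xi=\pm\frac{\eta\,u_\xi}{R_\xi(u)},\qquad
\frac1\eta=\prod_{\xi\ne0}\Big(1+\frac\sigma\xi\Big)\cdot\sum_{\xi\in S}\frac{\sigma\nu_\xi}{\lambda_\xi R_\xi(u)}.\tag{4.1}
$$

*The sign is $+$ at even nodes and $-$ at odd nodes. In particular, $R_\xi(v)=1/R_\xi(u)$. The last step $s$ satisfies*

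$$
s=-\frac{(M-\alpha')v}{\alpha-\alpha'},\quad v+s=-\frac{(M-\alpha)v}{\alpha-\alpha'},\quad\text{where}\quad
\alpha=\frac{|Mv|^2}{(Mv,v)},\quad\alpha'=\frac{(Mv,v)}{|v|^2}.\tag{4.2}
$$

Formula (4.1) is the classical expression for the residual one step before termination [5, 12]. The resulting period two of restarted iterations goes back to Forsythe [2].

For the nodes $j^2h$, $0\le j\le L$, direct multiplication gives

$$
\nu_{j^2h}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2\quad(j\ge1),\qquad\nu_h\ge1.\tag{4.3}
$$

We enlarge this set as follows. Let $K$ be a sufficiently large absolute constant; no implied constant below depends on $K$. For $L\ge K$ and $h=L^{-2}$, the *base nodes* are

$$
S_0=\{j^2h:0\le j\le L\}\cup\{2h,3h\}\subset[0,1].
$$

For $x\ge2$ let $F(x)=\prod_{\xi\in S_0\setminus\{0\}}\xi/(x-\xi)$. This function is decreasing, and $F(x)\le6h^3$. The five *control nodes* are

$$
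2,\qquad2+\frac{F(2)}{Kh},\qquad3,\qquad3+\frac{F(3)}{Kh},\qquad4.
$$

A *long* cycle uses all base and control nodes and has $L+7$ steps. A *short* cycle omits the node $4$ and has $L+6$ steps. For both kinds,

$$
\nu_\xi\lesssim(h/\xi)^2\quad(\xi\in S_0\setminus\{0\}),\qquad\nu_h\asymp1,\tag{4.4}
$$

$$
\nu_\xi\lesssim Kh\quad(\xi\text{ a control node}),\qquad\nu_2\asymp\nu_3\asymp Kh.\tag{4.5}
$$

To verify (4.4), note that the nodes $2h,3h$ multiply the weight in (4.3) by $6/|(j^2-2)(j^2-3)|$. Their own weights are bounded because $\prod_jj^2/|j^2-x|$ converges for $x=2,3$. The control nodes multiply each base weight by a factor in $[1,32]$, of which the node $4$ contributes a factor in $[1,4/3]$.

For (4.5), the weight of a node $\xi$ in one of the two close pairs is, up to absolute factors, $F(\xi)$ divided by the gap of that pair. Also $\nu_4\lesssim F(4)$.

Put $a=K\sqrt{\sigma h}$. Call the starting vector $u$ of a cycle *regular* if $1/12\le R_\xi(u)\le12$ at all base nodes, and $|u_\xi|=a|u_0|$ at the control nodes of that cycle.

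**Lemma 4.2** *Assume $h\le\delta/K^2$ and $\sigma\le h/K$. Let $u$ be regular, with $v,s,\eta$ as in Lemma 4.1. Then $1-O(\sigma/h)\le\eta<1$, and $|v_\xi|\le|u_\xi|/100$ at the control nodes.*

*Choose either kind for the next cycle. There are numbers $\theta_\xi\in[-0.01,0.01]$, depending on $u$ only through the ratios $|u_\xi|/|u_0|$, with the following property. Let $u'$ agree with $v$ at the base nodes, satisfy*

$$
|u'_\xi|=a|v_0|,\qquad(u'_\xi,v_\xi)=\theta_\xi|u'_\xi||v_\xi|
$$

*at the control nodes of the next cycle, and have no other components. Then the last product of the present cycle can be perturbed, within (2.2), so that the step is still $s$, the new residual is $u'$, and the new direction is $Mu'$.*

The last lemma will keep the control components from accumulating in the outer error.

**Lemma 4.3** *Let $w\in R^3$ with $|w|\le2$, let $\zeta_1,\dots,\zeta_J\in[0.9,1.1]$ with $J\ge1$, and let $|\theta_j|\le0.01$ for $j<J$. There are unit vectors $\hat e_1,\dots,\hat e_J$ with*

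$$
(\hat e_j,\hat e_{j+1})=\theta_j,\qquad\Big|w-\sum_j\zeta_j\hat e_j\Big|\le1.8 .
$$

*They can be chosen pairwise nonparallel and outside any given countable family of lines.*

*Proof of Theorem 4.1.* We take $A=I$ and $f=g=0$.

For $m=1$ and $\Psi=I$ we have $w_{i+1}=(1-\omega)w_i$, so $\rho\ge1/2$. This also settles the case $\kappa<2$. From now on let $\kappa\ge2$ and $\sigma=4/(\kappa-1)\asymp1/\kappa$. Nodes in $[0,4]$ then give $\operatorname{cond}(M)\le\kappa$.

*Step 1. Exact solves give $\rho\ge1-O(Kk^2/\kappa)$.* We may assume $\sigma k^2\le1/K$. Take $B=I$, $\Psi=I$, and simple eigenvalues with the nodes $j^2/k^2$, $0\le j\le k$. For $\vartheta\in[1,9]$ choose $u^*$ with

$$
|u^*_0|=1,\qquad R_\xi(u^*)=1\ \ (\xi\text{ even}),\qquad R_\xi(u^*)=1/\vartheta\ \ (\xi\text{ odd}).\tag{4.6}
$$

The inner iteration is a single cycle. By (4.1), it multiplies the even components of the residual by $G=\eta$ and the odd ones by $-\vartheta G$. By (4.3), $1>G\ge1-O(\sigma k^2)\ge0.99$.

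Since $G$ is continuous in $\vartheta$ and $2(1-\omega)/\omega\in[2,4]$, we can choose $\vartheta$ such that

$$
(\vartheta-1)G=2(1-\omega)/\omega.\tag{4.7}
$$

The outer step then multiplies the even components of $w_0=u^*$ by

$$
\bar\rho=1-\omega+\omega G\ge G,
$$

and the odd ones by $1-\omega-\omega\vartheta G=-\bar\rho$. The ratios $R_\xi$ are unchanged, so this repeats indefinitely, and $\rho\ge\bar\rho$.

*Step 2. Splitting the inner iteration into cycles.* Step 1 proves the theorem if $\delta=0$. It also does so if $k<L_0+6$, where $L_0=\lceil K\delta^{-1/2}\rceil$.

Otherwise let $N$ be the largest odd integer not exceeding $k/(L_0+6)$, and write

$$
k=N(L+6)+N',\qquad0\le N'<N.
$$

Then $L_0\le L\le3L_0+12$. With $h=L^{-2}$ we have

$$
h\le\frac\delta{K^2},\qquad\frac{N\sigma}h\le kL\sigma\lesssim\frac{Kk}{\kappa\sqrt\delta}.\tag{4.8}
$$

We may assume $N\sigma/h\le1/K$. Otherwise the claim follows from $\rho\ge1/2$ when $K_0$ is a large multiple of $K^2$.

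Let $M$ have a simple eigenvalue at each base node and an eigenvalue of multiplicity three at each control node. Thus $m=L+18$. Take $n=m+1$ and $By=(y,0)$.

Each inner iteration will consist of $N$ cycles, joined by Lemma 4.2, with the last cycle exact. The long cycles are those numbered $1,\dots,N'$ if $N'$ is odd, and $2,\dots,N'+1$ if $N'$ is even. The total number of steps is $k$. Moreover, the two cycles in each pair $(2,3),\dots,(N-1,N)$ are of the same kind.

*Step 3. The base components.* Define $u^*$ on the base nodes by (4.6), using the weights of the first cycle. Start that cycle from a regular vector with base part $u^*$. It leaves the ratios $R_\xi\in\{1,\vartheta\}$ at the base nodes.

The restarts do not alter base components. By (4.1), two consecutive cycles of the same kind multiply the whole base part by the product of their factors $\eta$. A change of kind alters $R_\xi$ by a factor in $[3/4,4/3]$. So the ratios lie in $[3/4,12]$ at the start of each pair, and in $[1/12,4/3]$ in its middle. All cycles therefore start from regular vectors.

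Let $G=\eta_1\cdots\eta_N$. It is continuous in $\vartheta$ and independent of the directions of the control components. By Lemma 4.2,

$$
1>G\ge1-O(N\sigma/h)\ge0.99.
$$

As in Step 1, the inner iteration multiplies the even base components of the residual by $G$ and the odd ones by $-\vartheta G$. The base part of $\Phi_k$ is the difference between the initial and final base residuals.

Choose $\vartheta$ by (4.7) and take $w_0=u^*$. Suppose that every $g_i$ is regular and has the same base part as $w_i$. Then

$$
(w_i)_\xi=\bar\rho^{\,i}u^*_\xi\ \ (\xi\in S_0\text{ even}),\qquad(w_i)_\xi=(-\bar\rho)^iu^*_\xi\ \ (\xi\in S_0\text{ odd}).\tag{4.9}
$$

The next two steps arrange for this supposition to hold.

*Step 4. The control components.* We choose their directions so that

$$
|(w_i)_\xi|\le2\omega a\bar\rho^{\,i}\qquad(\xi\text{ a control node}).\tag{4.10}
$$

This holds for $i=0$, and the component at an unused node stays zero.

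Fix $i$ and a control node $\xi$ that is used. The cycles containing it are consecutive. Each subtracts $\omega(u_\xi-v_\xi)$ from $(w_i)_\xi$. By Lemma 4.2 and $G\ge0.99$, this vector points along $u_\xi$, and its length is between $0.9$ and $1.1$ times $\omega a\bar\rho^{\,i}$.

The direction of $u_\xi$ in the first of these cycles is free. Since $v_\xi$ is a multiple of $u_\xi$, Lemma 4.2 restricts the later directions only by prescribing consecutive cosines of modulus at most $0.01$. Lemma 4.3 thus gives

$$
|(w_{i+1})_\xi|\le1.8\,\omega a\bar\rho^{\,i}\le2\omega a\bar\rho^{\,i+1}.
$$

By its last assertion, we may also require the components $u_2$ of all cycles, in all outer iterations, to be pairwise nonparallel.

*Step 5. The errors in Step 1 of the algorithm.* Let $e_*$ be the last coordinate vector of $R^n$, and choose $x_0$ so that $f_0=e_*$. For the regular vectors $g_i$ just selected, define

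$$
\varepsilon_i=B(w_i-g_i)+\tfrac\delta2(f_i,e_*)e_*.
$$

Then (2.1) produces exactly these $g_i$.

The vector $w_i-g_i$ has only control components. So (4.10) gives $|w_i-g_i|\lesssim K\sqrt{\sigma h}\,\bar\rho^{\,i}$. For $i\ge1$, the base part of $B^tf_i$ equals that of $w_i-w_{i-1}$. The node $h$ is odd, so (4.4), (4.6) and (4.9) give

$$
|f_i|\ge\bar\rho^{\,i}|u^*_h|\gtrsim\bar\rho^{\,i}\sqrt{\sigma/h}.
$$

The resulting lower bound also holds for $i=0$. Hence

$$
|w_i-g_i|\lesssim Kh|f_i|\le(\delta/K)|f_i|,
$$

and $|\varepsilon_i|\le\delta|f_i|$ for large $K$.

*Step 6. A single map $\Psi$.* Set $\Psi(f_i)=f_i-\varepsilon_i$. Set $\Psi(Bp)=B\tilde p$ whenever $p$ is the last direction of a cycle followed by a restart, with $\tilde p$ the perturbed product from Lemma 4.2. At all other arguments set $\Psi(\phi)=\phi$.

These prescriptions do not conflict. We have $(f_i,e_*)=(\delta/2)^i$, so the $f_i$ are distinct and lie outside the range of $B$. By (4.2), the last direction of a cycle has a nonzero component at the node $2$, parallel to that cycle's $u_2$. It therefore differs from every direction of every other cycle. It is also orthogonal to the earlier directions of its own cycle.

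Thus $\Psi$ is well defined, satisfies (1.2), and generates the run described above. By (4.8) and (4.9),

$$
\rho\ge\bar\rho\ge1-O\big(Kk/(\kappa\sqrt\delta)\big).\qquad\square
$$

*Proof of Lemma 4.1.* With exact products, $v=P(M)u$ minimizes $\sum_\xi P(\lambda_\xi)^2|u_\xi|^2$ over polynomials of degree at most $\ell$ with $P(0)=1$. By Lagrange interpolation the constraint reads

$$
\sum_\xi l_\xi P(\lambda_\xi)=1,\qquad l_\xi=\prod_{\zeta\ne\xi}\frac{\lambda_\zeta}{\zeta-\xi}.
$$

Hence $P(\lambda_\xi)=l_\xi|u_\xi|^{-2}\big/\sum_\zeta l_\zeta^2|u_\zeta|^{-2}$. Since $l_0=\prod_{\xi\neq0}(1+\sigma/\xi)$ and $l_\xi/l_0=\pm\sigma\nu_\xi/\lambda_\xi$, this is (4.1).

In the $(\ell+1)$-dimensional span of the $u_\xi$, the orthogonal complement of $Mu,\dots,M^{\ell-1}u$ has dimension two. It contains the independent vectors $v$ and $Mv$, and also the previous residual $v+s$. The relations $(v+s,Mv)=0$ and $(s,v)=0$ now determine $s$ and give (4.2). □

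*Proof of Lemma 4.2.* Scale so that $|v_0|=1$. At the nonzero base nodes we have $\lambda_\xi\asymp\xi$ and $|v_\xi|^2\asymp\sigma\nu_\xi/\xi$. By (4.4), the sums over these nodes satisfy

$$
\sum\nu_\xi/\xi\lesssim1/h,\qquad\sum\nu_\xi\lesssim1,\qquad\sum\nu_\xi\,\xi\lesssim h.
$$

At the control nodes, $|v_\xi|=\sigma\nu_\xi/(\lambda_\xi a)$. By (4.5),

$$
|v_\xi|\lesssim\sqrt{\sigma h}=a/K,\qquad|v_2|\asymp|v_3|\asymp\sqrt{\sigma h}.\tag{4.11}
$$

Consequently,

$$
|v|^2=1+O(\sigma/h),\qquad(Mv,v)\asymp\sigma,\qquad|Mv|^2\asymp\sigma h.\tag{4.12}
$$

Since $1/\eta=|v|^2\prod_{\xi\ne0}(1+\sigma/\xi)$ and $\sum_{\xi\ne0}1/\xi\lesssim1/h$, the bounds on $\eta$ follow. The bound $|v_\xi|\le|u_\xi|/100$ follows from (4.11).

By (4.12), $\alpha\asymp h$ and $\alpha'\lesssim h/K$, so $\alpha-\alpha'\asymp h$. Also $(Mv,s)=-(Mv,v)$, which gives

$$
|s|\ge(Mv,v)/|Mv|\gtrsim\sqrt{\sigma/h}.\tag{4.13}
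$$

We shall choose the $\theta_\xi$ so that

$$
(u',s)=0,\qquad(Mu',\,v+s-u')=0.\tag{4.14}
$$

Set $\theta_\xi=0$ except at the nodes $2$ and $3$, and put $X_\xi=(u'_\xi,v_\xi)$. Use (4.2) together with the identities $(v,(M-\alpha')v)=0$ and $(Mv,(M-\alpha)v)=0$. Then (4.14) becomes

$$
\sum_{\xi=2,3}(\lambda_\xi-\alpha')X_\xi=\sum_{\xi\ \rm control}(\lambda_\xi-\alpha')|v_\xi|^2,
$$

$$
\sum_{\xi=2,3}\lambda_\xi(\lambda_\xi-\alpha)X_\xi=\sum_{\xi\ \rm control}\lambda_\xi(\lambda_\xi-\alpha)|v_\xi|^2-(\alpha-\alpha')(Mu',u').
$$

The number $(Mu',u')$ depends only on the prescribed norms, and it is $O(\sigma+K^2\sigma h)=O(\sigma)$. So this is a linear system for $X_2,X_3$ with right-hand side $O(\sigma h)$. Its matrix is within $O(h)$ of the nonsingular matrix $\begin{pmatrix}2&3\\4&9\end{pmatrix}$. Hence $X_2,X_3=O(\sigma h)$, and (4.11) gives

$$
\theta_\xi=\frac{X_\xi}{a|v_\xi|}=O(1/K),\qquad\xi=2,3.
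$$

Write $s=\tau p$, where $p$ is the last direction, and let the last product be

$$
\tilde p=(v+s-u')/\tau.
$$

By (4.11) and (4.13),

$$
\frac{|\tilde p-p|}{|p|}=\frac{|v-u'|}{|s|}\lesssim Kh\le\frac\delta K,
$$

so (2.2) holds for large $K$. The first relation in (4.14) shows that the computed step length $(v+s,p)/(\tilde p,p)$ equals $\tau$. The new residual is therefore $u'$. The second relation says that the coefficient (1.3) vanishes, so the new direction is $Mu'$. □

*Proof of Lemma 4.3.* Decompose $w-\sum_{l\le j}\zeta_l\hat e_l$ as $X_j\hat e_j+Y_j\hat n_j$, where $Y_j\ge0$ and $\hat n_j$ is a unit vector orthogonal to $\hat e_j$. We maintain

$$
|X_j|<1.2,\qquad Y_j<1.3,
$$

which implies the required bound.

Taking $\hat e_1$ along $w$ (arbitrarily if $w=0$) gives $|X_1|\le1.1$ and $Y_1=0$. Taking $\hat e_{j+1}=\theta_j\hat e_j+(1-\theta_j^2)^{1/2}\hat n_j$ gives

$$
X_{j+1}=\theta_jX_j+(1-\theta_j^2)^{1/2}Y_j-\zeta_{j+1}\in[-1.112,\ 0.412],
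$$

$$
Y_{j+1}=|(1-\theta_j^2)^{1/2}X_j-\theta_jY_j|\le1.213.
$$

The invariant holds strictly. At each stage we may therefore move $\hat e_1$ slightly, or rotate $\hat e_{j+1}$ slightly about $\hat e_j$, to avoid countably many lines. □

*Remark 4.1* The systems in Steps 2–6 have order $O(\delta^{-1/2})$, independently of $k$ and $\kappa$. The solver is exact in all but a fraction $O(\sqrt\delta)$ of its calls. So the $O(\sqrt\kappa)$ cost implied by [9, Theorem 4.1 and Proposition 4.1] does not extend to nonlinear solvers, even those that agree with a fixed SPD matrix on most calls.

*Remark 4.2* The lower bound concerns the full class (1.2). The constructed map depends on $k$ and is discontinuous, and we do not claim that a particular PCG or multigrid solver behaves in this way. Theorems 3.1 and 4.1 determine $1-\rho$ up to constants for each $k$ with $\delta k^2\le1/4$, and they determine the cost for the best $k$. For individual values $k\gg\delta^{-1/2}$ the two bounds need not match. We also leave open whether the term $\kappa\delta$ in Remark 3.1 is sharp.
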